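# Optimal PAC-Bayesian bounds for deterministic Hamiltonian training

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a training algorithm whose only randomness is a Gaussian initialisation can attain the optimal PAC-Bayesian bound, that of the Gibbs posterior, with a certificate computed exactly from a single run. The algorithm alternates Hamiltonian steps with a fixed component-wise update of the velocity. Its certificate is valid at every time horizon, and converges to the optimum for every smooth objective, convex or not. The proof rests on an ergodic theorem for these dynamics, which holds in any dimension. For the leapfrog discretisation we obtain polynomial rates under a Poincaré inequality. Conversely, on an over-parameterised linear model, no component-wise friction law comes close to the optimum.

## 1. Introduction

A central aim of statistical learning theory is to certify a trained model from its training data alone. PAC-Bayesian bounds (McAllester, 1999; Catoni, 2007) are among the few tools that can do so for neural networks (Dziugaite and Roy, 2017). They also come with a known optimum: for a given prior, the best trade-off between fit and complexity is achieved by the Gibbs posterior.

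This optimum is hard to turn into a certificate, since in general one can neither sample the Gibbs posterior exactly nor compute its density. Numerical evaluations therefore rely on a Markov chain having converged (Dziugaite and Roy, 2018; Ujváry et al., 2023; Maurer et al., 2025). Harel et al. (2025) remove this hypothesis, but their complexity term is governed by the loss at initialisation, which can be far from optimal.

Clerico et al. (2022, 2025) opened a different route. They observed that deterministic training transports the density of the initialisation in a computable way, and obtained certificates that need neither injected noise nor a convergence assumption. It is not clear how tight such certificates can be. For gradient flow the complexity term typically diverges with time. For damped Hamiltonian dynamics the bounds were vacuous in experiments, and Clerico et al. (2022, Appendix E) asked whether a better friction law could make them tight.

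In the present work we prove that deterministic training can reach the Gibbs optimum. We replace the friction by a position-dependent rotation of the quantiles of the velocity, and slowly increase the weight of the objective. The certificate then becomes the area under the training curve. It converges to the optimal value with vanishing additive error (Theorem 3), with a step length and a rotation that depend only on the smoothness of the objective. The key is that these dynamics are ergodic for every smooth potential (Theorem 4). With leapfrog steps, polynomially many gradient evaluations suffice under a Poincaré inequality (Theorem 6). Finally, we show that the question on friction laws has a negative answer in the worst case (Proposition 7).

The ingredients of the algorithm are known. Annealing, and the identity behind the certificate, come from Jarzynski (1997) and Neal (2001). Deterministic Hamiltonian versions were proposed by Neal (2005) and Caterini et al. (2018). Quantile rotations appear in Murray and Elliott (2012) and Neal (2012). The closest construction is that of Xu et al. (2023), who make the rotation depend on the position and *assume* that the resulting map is ergodic. Such assumptions can fail, as they do for the Nosé–Hoover thermostat on a harmonic oscillator (Legoll et al., 2007). We are not aware of an earlier proof of ergodicity for a scheme of this kind with a general potential.

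Our proof codes orbits by integer sequences, as Percival and Vivaldi (1987) did for sawtooth maps, and inverts the coding by a contraction, as in Aubry and Abramovici (1990). We compute the law of the code exactly, and use it in a version of the argument of Hopf (1939).

## 2. Notation and setting

The training dataset is $s\sim\mu^m$, and a hypothesis $h\in\mathbb R^N$ has empirical loss $\mathcal L_s(h)$ and population loss $\mathcal L_{\mathcal X}(h)$. The training objective $C=C_s$ may be a surrogate for $\mathcal L_s$. We always assume that **$C$ is non-negative, with a bounded and Lipschitz Hessian**, and that all dependences on $s$ are measurable. We fix $\lambda>0$ and $\beta\ge1+\lambda\sup_h\|\nabla^2C(h)\|$.

The prior $\pi$ is the standard Gaussian on $\mathbb R^N$, with density $\varphi$. Any other non-degenerate Gaussian reduces to it by an affine change of variables. We write $\Phi$ for the scalar standard normal distribution function, applied component-wise. For $t\in[0,\lambda]$, the potential, the free energy and the Gibbs posterior are

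$$U_t(h)=\tfrac12\|h\|^2+tC(h),\qquad F_t=-\log\int e^{-tC}d\pi,\qquad d\pi_t=e^{F_t-tC}d\pi .$$

A state is a pair $z=(h,v)$ of parameters and velocities, and we set $\nu_t=\pi_t\otimes\pi$. We use the same symbol for a measure and its density.

Fix a step length $\varepsilon$, a frequency $\omega$ and a horizon $K$, and let $t_k=\lambda k/K$. The algorithm draws $z_0\sim\rho_0=\nu_0$ and iterates

$$w_k=\Phi^{-1}\big((\Phi(v_k)+\omega h_k)\bmod 1\big),\qquad (h_{k+1},v_{k+1})=\mathsf H_{k}(h_k,w_k).\tag{1}$$

We ignore the null set on which $w_k$ is undefined. Write $U=U_{t_{k+1}}$. In the *flow dynamics*, $\mathsf H_k$ follows $\dot h=v$, $\dot v=-\nabla U(h)$ for a time $\varepsilon$. In the *leapfrog dynamics*, it is

$$h_{k+1}=h_k+\varepsilon w_k-\tfrac{\varepsilon^2}2\nabla U(h_k),\qquad v_{k+1}=w_k-\tfrac\varepsilon2\big(\nabla U(h_k)+\nabla U(h_{k+1})\big).\tag{2}$$

The output is $h_K$, and $\rho_k$ denotes the law of $z_k$ given $s$. Unless stated otherwise, expectations are over $z_0$, with $s$ fixed.

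## 3. Disintegrated PAC-Bayes bounds

For each $h_k$, the first map in (1) is a bijection, up to null sets, that preserves the Gaussian law of the velocity. The second is a bijection that preserves Lebesgue measure. Hence $\rho_{k+1}(z_{k+1})=\rho_k(z_k)\varphi(w_k)/\varphi(v_k)$, each $\rho_k$ is almost everywhere positive, and

$$\Omega_k:=\log\frac{\rho_k(z_k)}{\rho_0(z_k)}=\log\frac{\rho_0(z_0)}{\rho_0(z_k)}+\frac12\sum_{j<k}\big(\|v_j\|^2-\|w_j\|^2\big).\tag{3}$$

The usual disintegrated argument (Rivasplata et al., 2020; Clerico et al., 2022) turns this into a bound.

**Proposition 1** *Let $\Psi:\mathbb R^2\to\mathbb R$ be measurable, let $\xi=\int e^{\Psi(\mathcal L_s(h),\mathcal L_{\mathcal X}(h))}d\mu^m(s)d\pi(h)$, and fix $\delta\in(0,1)$. For either dynamics, with probability at least $1-\delta$ on $(s,z_0)\sim\mu^m\otimes\rho_0$,*

$$\Psi\big(\mathcal L_s(h_K),\mathcal L_{\mathcal X}(h_K)\big)\le\Omega_K+\log\frac\xi\delta .$$

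**Proof** By (3), the variable $e^{\Psi(\mathcal L_s(h_K),\mathcal L_{\mathcal X}(h_K))-\Omega_K}$ has mean $\xi$ under $\mu^m\otimes\rho_0$. Apply Markov's inequality. ∎

We call $B_K=\lambda C(h_K)+\Omega_K$ the *certificate*. Under the flow dynamics, the energy $U_{t_k}(h_k)+\frac12\|v_k\|^2$ changes in one step by $\frac\lambda KC(h_k)-\frac12(\|v_k\|^2-\|w_k\|^2)$. Summing and using (3), we find

$$t_kC(h_k)+\Omega_k=W_k,\qquad\text{where }W_k=\frac\lambda K\sum_{j<k}C(h_j).\tag{4}$$

**Corollary 2** *Assume that the loss takes values in $[0,1]$ and that $\mathcal L_s\le C_s$. With probability at least $1-\delta$ on $(s,z_0)$,*

$$\mathcal L_{\mathcal X}(h_K)\le\frac{1-e^{-(B_K+\log(1/\delta))/m}}{1-e^{-\lambda/m}} .$$

*For the flow dynamics with $\lambda=m$, this gives*

$$\mathcal L_{\mathcal X}(h_K)\le1.6\Big(\frac1K\sum_{k<K}C_s(h_k)+\frac{\log(1/\delta)}m\Big).$$

**Proof** Following Catoni (2007), take $\Psi(u,u')=-m\log(1-(1-e^{-\lambda/m})u')-\lambda u$ on $[0,1]^2$. Convexity of the exponential gives $\xi\le1$. The second claim follows from (4). ∎

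The benchmark for $B_K$ is the free energy. Indeed, for any posterior $\rho\ll\rho_0$, however it is produced, the certificate of a draw $z\sim\rho$ is

$$B=\lambda C(h)+\log\frac{d\rho}{d\rho_0}(z)=F_\lambda+\log\frac{d\rho}{d\nu_\lambda}(z).\tag{5}$$

Thus $\mathbb EB=F_\lambda+\mathrm{KL}(\rho\|\nu_\lambda)\ge F_\lambda$, and $\mathbb P(B\le F_\lambda-u)\le e^{-u}$ for all $u>0$. For our algorithm, (5) also gives

$$\mathbb E\big|e^{F_\lambda-B_K}-1\big|=2\,\mathrm{TV}(\rho_K,\nu_\lambda).\tag{6}$$

## 4. Optimal bounds under Hamiltonian flow dynamics

Our main result is that the benchmark is attained. We assume in Sections 4 to 6 that

$$\beta\varepsilon^2\le1,\qquad\omega\varepsilon\ge10 .\tag{7}$$

**Theorem 3** *Consider the flow dynamics, with $\varepsilon$ and $\omega$ fixed and satisfying (7). Then*

$$\lim_{K\to\infty}\mathbb E|B_K-F_\lambda|=0 .$$

*In particular, $\mathrm{KL}(\rho_K\|\nu_\lambda)\to0$.*

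We derive it from a statement on the dynamics with a frozen potential.

**Theorem 4** *Let $U:\mathbb R^N\to\mathbb R$ have a Lipschitz Hessian with $\|\nabla^2U\|\le\beta$, and let $e^{-U}$ be integrable. Let $T$ be one step of (1), using the flow of $U$. Under (7), $T$ preserves the probability measure $\nu\propto e^{-U(h)-\|v\|^2/2}$ and is ergodic.*

### 4.1. The law of an orbit

In this subsection we allow either dynamics. Each step may use any potential whose Hessian is Lipschitz and bounded by $\beta$, and $z_0$ has density $f\otimes\varphi$ for an arbitrary density $f$.

A short step is determined by its endpoints. Given $x,y\in\mathbb R^N$, there is exactly one velocity $a_k(x,y)$ with which $\mathsf H_k$ takes the position $x$ to $y$. We call $b_k(x,y)$ the velocity on arrival. On tuples of vectors we always use the maximum of the Euclidean norms. Appendix A shows that

$$a_k,b_k\text{ are }\tfrac3\varepsilon\text{-Lipschitz with Lipschitz derivatives},\qquad\|\varepsilon\,\partial_ya_k-I\|\le\tfrac47 .\tag{8}$$

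For an arbitrary sequence $\mathbf h=(h_0,\dots,h_K)$ and $0<k<K$, define

$$J_k(\mathbf h)=\frac{\Phi(a_k(h_k,h_{k+1}))-\Phi(b_{k-1}(h_{k-1},h_k))}\omega,\qquad G_k(\mathbf h)=\omega\big(h_k-J_k(\mathbf h)\big).$$

By (1), $\mathbf h$ is the sequence of positions of an orbit exactly when every $G_k(\mathbf h)$ belongs to $\mathbb Z^N$. In that case we write $n=G(\mathbf h)$ and call $(h_0,n,h_K)$ the *code* of the orbit.

We have $\|J_k\|\le\sqrt N/\omega$. By (8), $J_k$ is a $\theta$-Lipschitz function of $(h_{k-1},h_k,h_{k+1})$, where

$$\theta=\frac6{\sqrt{2\pi}\,\omega\varepsilon}\le\frac{2.4}{\omega\varepsilon}\le\frac14 .$$

So, for fixed endpoints, the contraction principle shows that $G$ is a diffeomorphism of $\mathbb R^{N(K-1)}$ with a $\frac4{3\omega}$-Lipschitz inverse. In particular, *every* triple $(x,n,y)$ with $n$ integer is the code of exactly one orbit $\mathbf h(x,n,y)$.

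Let $S(\mathbf h)$ be the derivative of $J$ with respect to the interior positions. It is block tridiagonal and has operator norm at most $\theta$. The Jacobian determinant of $G$ is

$$D(\mathbf h)=\omega^{N(K-1)}\det(I-S(\mathbf h))>0 .$$

**Lemma 5** *With respect to Lebesgue measure in $(x,y)$ and counting measure in $n$, the code has density $q=p/D$, evaluated at $\mathbf h(x,n,y)$, where*

$$p(\mathbf h)=f(h_0)\prod_{k=0}^{K-1}\varphi\big(a_k(h_k,h_{k+1})\big)\,\big|\det\partial_ya_k(h_k,h_{k+1})\big| .$$

**Proof** The pair $(h_0,w_0)$ has density $f\otimes\varphi$. Fix $x$ and $n$. The map $y\mapsto w_0=a_0(x,h_1(x,n,y))$ is $C^1$, and it is injective because $(x,w_0)$ determines the orbit. Its image is the set of velocities $w_0$ that produce $n$. It remains to compute its Jacobian.

Consider two maps of $(h_1,\dots,h_K)$. The map to $(G,h_K)$ has determinant $D$. The map to $(h_1,G)$ is block triangular, since $G_k$ does not depend on $h_l$ for $l>k+1$. Its determinant has modulus $\prod_{k=1}^{K-1}\varphi(a_k)|\det\partial_ya_k|$. Composing the second map with the inverse of the first gives

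$$\Big|\det\frac{\partial h_1(x,n,y)}{\partial y}\Big|=\frac1D\prod_{k=1}^{K-1}\varphi(a_k)\,|\det\partial_ya_k| .$$

Multiplying by $f(x)\varphi(a_0)|\det\partial_ya_0|$ concludes the proof. ∎

### 4.2. Ergodicity

Along almost every orbit, past and future time averages agree. We will show that joining the past of one orbit to the future of another changes the density by a factor controlled uniformly in their length. This forces all orbits to share the same averages.

**Proof of Theorem 4** Both maps in (1) are invertible up to null sets and preserve $\nu$. Let $g$ be a bounded Lipschitz function of $z$. For a stationary orbit, set

$$A_M^-=\frac1M\sum_{k=-M+1}^0g(z_k),\qquad A_M^+=\frac1M\sum_{k=1}^Mg(z_k).$$

By the mean ergodic theorem, both converge in $L^2(\nu)$ to the projection $\bar g$ of $g$ onto the invariant functions. It suffices to prove that $\bar g$ is constant for each such $g$. Suppose that it is not, and choose $r_1<r_2$ with

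$$c_0:=\nu(\bar g<r_1)\,\nu(\bar g>r_2)>0 .$$

We apply Lemma 5 to the segment $(h_{-M},\dots,h_M)$. It determines $A_M^\pm$, because $v_k=b(h_{k-1},h_k)$. We split its code into the past $(h_{-M},n_{-M+1},\dots,n_0)$ and the future $(n_1,\dots,n_{M-1},h_M)$.

Take two independent stationary orbits, with segments $\mathbf h$ and $\mathbf h'$. Let $\tilde{\mathbf h}$ be the orbit coded by the past of $\mathbf h$ and the future of $\mathbf h'$, and let $\tilde{\mathbf h}'$ be coded by the other two halves. Below, $c$ denotes constants that do not depend on $M$ or on the orbits.

*Step 1: the positions.* For $k\le0$, let $d_k=\|\tilde h_k-h_k\|$. We have $d_{-M}=0$. For $-M<k\le0$ the two orbits share $n_k$, so

$$d_k=\|J_k(\tilde{\mathbf h})-J_k(\mathbf h)\|\le2\sqrt N/\omega .$$

For $-M<k<0$ we also get $d_k\le\theta\max(d_{k-1},d_k,d_{k+1})$. Iterating, and treating the future in the same way, we obtain

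$$\|\tilde h_k-h_k\|\le c\,\theta^{|k|}\quad(k\le0),\qquad\|\tilde h_k-h_k'\|\le c\,\theta^k\quad(k\ge1).\tag{9}$$

The symmetric estimates hold for $\tilde{\mathbf h}'$. Consequently,

$$|A_M^-(\tilde{\mathbf h})-A_M^-(\mathbf h)|+|A_M^+(\tilde{\mathbf h})-A_M^+(\mathbf h')|\le c/M .\tag{10}$$

*Step 2: the densities.* Expanding $\log\det(I-S)$ in a power series, we have, up to an additive constant,

$$\log q(\mathbf h)=-U(h_{-M})+\sum_{k=-M}^{M-1}\sigma(h_k,h_{k+1})+\sum_{|k|<M}\chi_k(\mathbf h),$$

where

$$\sigma=-\tfrac12\|a\|^2+\log|\det\partial_ya|,\qquad\chi_k=\sum_{j\ge1}\frac1j\operatorname{tr}(S^j)_{kk}.$$

We want to bound the logarithm of

$$\Lambda=\frac{q(\tilde{\mathbf h})\,q(\tilde{\mathbf h}')}{q(\mathbf h)\,q(\mathbf h')} .$$

The terms in $U$ cancel. We compare each remaining term of a new orbit with the corresponding term of the orbit from which that half of its code was taken.

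By (8), $\log|\det\partial_ya|$ is bounded and Lipschitz. By (9), for $k\ne0$ the differences of the $k$-th terms $\sigma$ are therefore at most $c\,\theta^{|k|}(1+\|w_k\|+\|w_k'\|)$. The four terms with $k=0$ are bounded in modulus by $c(1+\|h_0\|+\|h_1\|+\|h_0'\|+\|h_1'\|)^2$.

The block $(S^j)_{kk}$ has norm at most $\theta^j$, and involves only the block rows $l$ of $S$ with $|l-k|<j$. By (8), row $l$ is a Lipschitz function of $(h_{l-1},h_l,h_{l+1})$. Hence $\operatorname{tr}(S^j)_{kk}$ is a $cj\theta^{j-1}$-Lipschitz function of $(h_l)_{|l-k|\le j}$. We use this fact and (9) for $j\le|k|/2$, and the bound $|\operatorname{tr}(S^j)_{kk}|\le N\theta^j$ for $j>|k|/2$. The differences of the terms $\chi_k$ are then at most $c\,\theta^{|k|/2}$.

Summing over $k$, we find $|\log\Lambda|\le Y$, where

$$Y=c\big(1+\|h_0\|+\|h_1\|+\|h_0'\|+\|h_1'\|\big)^2+c\sum_{k\in\mathbb Z}\theta^{|k|}\big(\|w_k\|+\|w_k'\|\big).$$

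This variable does not depend on $M$. It is almost surely finite, since each $w_k$ and $w_k'$ is standard Gaussian.

*Step 3: the contradiction.* Choose $y_0$ with $\mathbb P(Y>y_0)\le c_0/4$. Let $\mathcal E_M$ be the set of pairs of codes for which

$$A_M^-(\mathbf h)<r_1,\qquad A_M^+(\mathbf h')>r_2,\qquad\Lambda\ge e^{-y_0}.$$

For large $M$ it has probability at least $c_0/2$. Exchanging the futures is a bijection that preserves the reference measure on pairs of codes. So the image of $\mathcal E_M$ has probability at least $e^{-y_0}c_0/2$.

By (10), on this image the first orbit satisfies $A_M^+-A_M^-\ge r_2-r_1-c/M$. This contradicts the convergence of $A_M^+-A_M^-$ to $0$ in $L^2(\nu)$. ∎

### 4.3. Slow annealing

We now use an averaging argument in the spirit of Anosov (1960) and Kasuga (1961).

**Proof of Theorem 3** By (4), $B_K=W_K$. Let $\mathbb P$ be the law of $z_0$, and set $d\mathbb Q=e^{F_\lambda-W_K}d\mathbb P$. By (5), $\mathbb Q$ is a probability measure. Under $\mathbb Q$, the density of $z_k$ with respect to $\rho_0$ is

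$$e^{F_\lambda-W_K+\Omega_k}\le e^{F_\lambda},\tag{11}$$

because $\Omega_k\le W_k\le W_K$.

Fix $L>0$ and an integer $M$, and let $g=\min(C,L)$. Extend the schedule by $t_j=\lambda$ for $j>K$. For $t\in(0,\lambda)$, let $k=\lfloor tK/\lambda\rfloor$, and write $\frac1M\sum_{j<M}g(h_{k+j})$ as a function $A_{K,t}(z_k)$. Since $0\le g\le\min(C,L)$,

$$\int_0^\lambda A_{K,t}\big(z_{\lfloor tK/\lambda\rfloor}\big)\,dt\le W_K+\frac{\lambda ML}K .$$

Together with (11), this yields

$$\mathbb E_{\mathbb Q}\Big(\int_0^\lambda\pi_t(g)\,dt-W_K\Big)_+\le\frac{\lambda ML}K+e^{F_\lambda}\int_0^\lambda\!\!\int\big|A_{K,t}-\pi_t(g)\big|\,d\rho_0\,dt .\tag{12}$$

Let $T_t$ be the map of Theorem 4 for $U_t$. The function $(t,z)\mapsto T_t(z)$ is continuous wherever no component of $\Phi(v)+\omega h$ is an integer, and almost every $T_t$-orbit consists of such points. Thus, for each $t$, $A_{K,t}\to\frac1M\sum_{j<M}g\circ T_t^j$ almost everywhere as $K\to\infty$. By Theorem 4 and Birkhoff's theorem, this average tends to $\pi_t(g)$ almost everywhere as $M\to\infty$.

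Letting first $K\to\infty$ and then $M\to\infty$, dominated convergence shows that the left side of (12) tends to $0$. As $L\to\infty$, the integral $\int_0^\lambda\pi_t(g)\,dt$ increases to $\int_0^\lambda\pi_t(C)\,dt=F_\lambda$. Therefore

$$\mathrm{TV}(\rho_K,\nu_\lambda)=\mathbb E_{\mathbb Q}\big(1-e^{W_K-F_\lambda}\big)_+\le\mathbb E_{\mathbb Q}(F_\lambda-W_K)_+\longrightarrow0 .$$

By (6), $W_K\to F_\lambda$ in $\mathbb P$-probability.

It remains to check uniform integrability. As $C$ grows at most quadratically, there is $\eta>0$ with $\int e^{\eta C}d\pi<\infty$. Then

$$\mathbb Ee^{\eta C(h_k)-W_k}\le\mathbb Ee^{\eta C(h_k)-\Omega_k}=\int e^{\eta C}d\pi .$$

So $\eta\|C(h_k)\|_{L^2}\le\|W_k\|_{L^2}+c$, with $c$ independent of $k$ and $K$. It follows that

$$\|W_{k+1}\|_{L^2}+c\le\Big(1+\frac\lambda{\eta K}\Big)\big(\|W_k\|_{L^2}+c\big),$$

and hence $\|W_K\|_{L^2}\le ce^{\lambda/\eta}$. This gives convergence in $L^1$, and the last claim follows from (5). ∎

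## 5. Analysis and discussion

### 5.1. Non-smooth losses

Smoothness does not restrict which optimum can be approached. Let $\mathcal L_s$ be any measurable function with values in $[0,1]$, such as the classification error of a ReLU network. Let $C^{(j)}$ be its convolution with $\mathcal N(0,I/j)$. These objectives satisfy our assumptions and converge to $\mathcal L_s$ almost everywhere. Their Gibbs posteriors have density at most $e^\lambda$ with respect to $\pi$. Training on $C^{(j)}$, Theorem 3 and dominated convergence give

$$\lim_{j\to\infty}\limsup_{K\to\infty}\ \mathbb E\Big|\lambda\mathcal L_s(h_K)+\Omega_K+\log\int e^{-\lambda\mathcal L_s}d\pi\Big|=0 .$$

### 5.2. Role of the time horizon

For $K=1$ the mean certificate is $\lambda\int C\,d\pi$, the quantity that appears in Harel et al. (2025). Slow annealing brings it down to $F_\lambda$. If the flow dynamics then continue with $t=\lambda$, the computation leading to (4) shows that $\lambda C(h_k)+\Omega_k$ stays constant. Unlike for gradient flow, training for longer does not make the bound diverge.

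The values of $K$, $\varepsilon$ and $\omega$ may depend on $s$, though not on $z_0$. A poor choice can loosen the bound of Proposition 1, but cannot invalidate it.

### 5.3. Chaos and precision

Any stochastic algorithm can be made formally deterministic by storing its noise in the initial state. Theorem 3 concerns one explicit rule, with no auxiliary variables, whose rotation does not depend on the horizon or on the accuracy. Chaos plays the part of noise, as it does for gradient descent on multiscale objectives in Kong and Tao (2020). For this reason our statements refer to exact arithmetic: following an orbit faithfully needs a precision that grows with $K$.

## 6. Exact discretised dynamics

Proposition 1 holds for leapfrog steps without any discretisation error. We now bound the number of steps needed to make the certificate tight. We say that the posteriors satisfy a Poincaré inequality with constant $\kappa$ if $\mathrm{Var}_{\pi_t}(g)\le\kappa\int\|\nabla g\|^2d\pi_t$ for all smooth $g$ and all $t\in[0,\lambda]$. Necessarily $\kappa\ge1$. One can take $\kappa=1$ if $C$ is convex, and $\kappa=e^{\lambda\sup C}$ if $C$ is bounded (Bakry et al., 2014, Chapter 4).

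**Theorem 6** *Consider the leapfrog dynamics under (7). Assume also that $\lambda\|\nabla C\|\le\beta$, that $\beta\varepsilon\le1$, and that the posteriors satisfy a Poincaré inequality with constant $\kappa$. Then*

$$\mathrm{TV}(\rho_K,\nu_\lambda)\le\frac{2\kappa\beta}{\varepsilon\sqrt K}+2\beta\varepsilon^2\sqrt{NK}+\frac{20NK}{\omega\varepsilon}.$$

*In particular, for $\alpha\in(0,1)$, the choice*

$$K=\Big\lceil\frac{6^6\kappa^4\beta^6N}{\alpha^6}\Big\rceil,\qquad\varepsilon=\frac{6\kappa\beta}{\alpha\sqrt K},\qquad\omega=\frac{60NK}{\alpha\varepsilon}$$

*ensures that $\mathbb P(|B_K-F_\lambda|>u)\le2\alpha/(1-e^{-u})$ for all $u>0$.*

**Proof** For (2) we have

$$a_k(x,y)=\frac{y-x}\varepsilon+\frac\varepsilon2\nabla U_{t_{k+1}}(x),\qquad b_k(x,y)=\frac{y-x}\varepsilon-\frac\varepsilon2\nabla U_{t_{k+1}}(y).\tag{13}$$

With $a_k$ and $b_k$ evaluated at $(h_k,h_{k+1})$, consider the probability densities

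$$p(\mathbf h)=\varphi(h_0)\prod_{k<K}\varepsilon^{-N}\varphi(a_k),\qquad\bar p(\mathbf h)=\pi_\lambda(h_K)\prod_{k<K}\varepsilon^{-N}\varphi(b_k).$$

The first is the function in Lemma 5. It is also the path density of an annealed unadjusted Langevin chain started from $\pi$. The second corresponds to the same chain started from $\pi_\lambda$ and run through the schedule backwards. Appendix B proves that

$$\mathrm{TV}(p,\bar p)\le\frac{2\kappa\beta}{\varepsilon\sqrt K}+2\beta\varepsilon^2\sqrt{NK}.\tag{14}$$

On an orbit, $a_k=w_k$ and $b_k=v_{k+1}$, so (3) gives $e^{F_\lambda-B_K}=\bar p/p$. This is the importance weight of Wu et al. (2020). By Lemma 5,

$$1-\mathrm{TV}(\rho_K,\nu_\lambda)=\mathbb E\min\big(1,e^{F_\lambda-B_K}\big)=\int\sum_n\frac{\min(p,\bar p)}D\big(\mathbf h(x,n,y)\big)\,dx\,dy .$$

The right side is a Riemann sum for $\int\min(p,\bar p)=1-\mathrm{TV}(p,\bar p)$. To estimate its error, associate with an arbitrary sequence $\mathbf h$ the orbit $\mathbf h^*=\mathbf h(h_0,\lfloor G(\mathbf h)\rfloor,h_K)$. Changing variables through $G$, we get

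$$1-\mathrm{TV}(\rho_K,\nu_\lambda)=\int\min\big(p(\mathbf h^*),\bar p(\mathbf h^*)\big)\frac{D(\mathbf h)}{D(\mathbf h^*)}\,d\mathbf h .\tag{15}$$

The sequences $\mathbf h$ and $\mathbf h^*$ have the same endpoints and are within distance $4\sqrt N/(3\omega)$. So each $a_k$ and $b_k$ changes by at most $\eta=4\sqrt N/(\omega\varepsilon)$. The eigenvalues of $S$ have modulus at most $\theta$, whence $D(\mathbf h)/D(\mathbf h^*)\ge(1-2\theta)^{NK}$. Therefore

$$p(\mathbf h^*)\frac{D(\mathbf h)}{D(\mathbf h^*)}\ge p(\mathbf h)(1-\Delta),\qquad\Delta=2\theta NK+\sum_{k<K}\Big(\eta\|a_k\|+\frac{\eta^2}2\Big).$$

Under $p$ each $a_k$ is standard Gaussian, so

$$\int p\,\Delta\le(4.8+4+0.8)\frac{NK}{\omega\varepsilon}\le\frac{10NK}{\omega\varepsilon}.$$

The same holds for $\bar p$, with $b_k$ in place of $a_k$. Hence (15) is at least $1-\mathrm{TV}(p,\bar p)-20NK/(\omega\varepsilon)$, which proves the first claim.

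The stated parameters satisfy the hypotheses and make each of the three terms at most $\alpha/3$. We conclude by (6) and Markov's inequality. ∎

## 7. Linear models

Quadratic objectives are enough to separate Theorem 3 from gradient flow and from damped dynamics. In both examples below the free energy grows like $\log\lambda$, while the mean certificate of those dynamics grows like $\sqrt\lambda$.

### 7.1. Gradient flow

Take $N=2$, $\lambda\ge1$ and $C(h)=\frac12\big((h^1)^2+\lambda^{-1/2}(h^2)^2\big)$, so that $F_\lambda\le\log(1+\lambda)$. After following the gradient flow for a time $T$, the first coordinate has variance $e^{-2T}$ and contributes at least $T-\frac12$ to the relative entropy. The mean certificate is thus, for every $T$, at least

$$T-\tfrac12+\tfrac12\sqrt\lambda\,e^{-2T/\sqrt\lambda}\ge\tfrac12(\sqrt\lambda-1).$$

### 7.2. Arbitrary friction laws

Split the $N$ coordinates into $d$ blocks of equal size. Let $e_j$ be the unit vector that is constant and positive on block $j$ and zero elsewhere. Set

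$$C(h)=\frac12\sum_{j=1}^d\langle e_j,h\rangle^2,\qquad\text{so that}\qquad F_\lambda=\frac d2\log(1+\lambda).$$

We replace the rotation in (1) by $w_k^i=\Gamma_k(v_k^i)$, where $\Gamma_k:\mathbb R\to\mathbb R$ is any $C^1$ map with $0<\Gamma_k'\le1$. This covers the dissipative steps of Clerico et al. (2022), which are flows of $\dot v=-\psi(v)$ for an increasing $\psi$. The certificate becomes

$$B_K=\lambda C(h_K)+\log\frac{\rho_0(z_0)}{\rho_0(z_K)}+\Pi,\qquad\Pi=-\sum_{k<K}\sum_{i=1}^N\log\Gamma_k'(v_k^i).$$

As symplectic integrator we use (2). We allow weight decay and annealing: step $k$ uses the potential $\frac\gamma2\|h\|^2+\alpha_kC(h)$, where

$$\gamma\ge0,\qquad0\le\alpha_0\le\dots\le\alpha_{K-1},\qquad\gamma+\alpha_0>0,\qquad\varepsilon^2(\gamma+\alpha_{K-1})\le2 .$$

Let $r=(\gamma+\alpha_{K-1})/(\gamma+\alpha_0)$. A fixed objective has $r=1$, and the schedule of Section 2 has $r\le1+\lambda$.

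**Proposition 7** *For every horizon $K$ and every choice of the maps $\Gamma_k$,*

$$\mathbb EB_K\ge\min\Big\{d\Big(\frac{\sqrt\lambda}3-1\Big),\ \frac N{2048\,r^2}\Big\}.$$

**Proof** The blocks evolve independently and $B_K$ is additive over them. We may thus take $d=1$ and write $e=e_1$. Recall that $\mathbb EB_K=\lambda\mathbb EC(h_K)+\mathrm{KL}(\rho_K\|\rho_0)$.

*Case 1: $\mathbb E\Pi>N/(16r)$.* Let $\varsigma=\mathbb E(\|h_K\|^2+\|v_K\|^2)/(2N)$. Then

$$\mathrm{KL}(\rho_K\|\rho_0)=\mathbb E\Pi-N(1-\varsigma),$$

which is at least $N/(32r)$ if $1-\varsigma\le1/(32r)$. Otherwise, as Gaussians maximise entropy at a given second moment,

$$\mathrm{KL}(\rho_K\|\rho_0)\ge N(\varsigma-1-\log\varsigma)\ge\tfrac N2(1-\varsigma)^2\ge\frac N{2048\,r^2}.$$

*Case 2: $\mathbb E\Pi\le N/(16r)$.* Let $\tau(u)=u(1-\varepsilon^2u/4)$ and $\tau_k=\tau(\gamma+\alpha_k)$. The sequence $\tau_k$ is non-decreasing, and $\tau_{K-1}/\tau_0\le r$. Writing $h_\perp$ for the part of $h$ orthogonal to $e$, the $k$-th leapfrog step conserves the quadratic form

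$$Q_k(h,v)=\langle e,h\rangle^2+\frac{\|v\|^2+\tau(\gamma)\|h_\perp\|^2}{\tau_k}.$$

Moreover, $Q_{k+1}\le Q_k$.

Take a vector $\zeta_0$ in the plane spanned by $(e,0)$ and $(0,e)$, and let $\zeta_k$ be its image under $k$ frictionless steps. It stays in this plane, and $Q_k(\zeta_k)\le Q_0(\zeta_0)$. Its velocity part $u$ therefore satisfies $(u^i)^2\le\tau_kQ_0(\zeta_0)/N$ for each $i$.

Write the derivative of $z_k$ in the direction $\zeta_0$ as $\zeta_k+\xi_k$, and let $y$ be the velocity part of $\xi_k$. With $g_i=\Gamma_k'(v_k^i)$, the friction replaces $y^i$ by $g_iy^i-(1-g_i)u^i$. By convexity, the square of this is at most $(y^i)^2+(1-g_i)(u^i)^2$. Since $1-g_i\le-\log g_i$, summing over $i$ and $k$ gives

$$Q_{K-1}(\xi_K)\le Q_0(\zeta_0)\,\Pi/N .$$

Let $x_k=(\langle e,h_k\rangle,\langle e,v_k\rangle)$. We can write $\partial x_K/\partial x_0=A+R$, where $A$ is the frictionless propagator and $\det A=1$. Measure inputs with $Q_0$ and outputs with $Q_{K-1}$. Then $\|A\|\le1$ and $\|R\|\le\sqrt{\Pi/N}$. In orthonormal bases for these norms, $A$ has determinant $\sqrt{\tau_0/\tau_{K-1}}\ge r^{-1/2}$, so $\|A^{-1}\|\le\sqrt r$. It follows that $\|A^{-1}\mathbb ER\|\le\frac14$, and $\det(A+\mathbb ER)\ge\frac12$.

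Gaussian integration by parts gives $A+\mathbb ER=\mathbb E[x_Kx_0^\top]$. By Bessel's inequality, the rows of this matrix have Euclidean norms at most $X=\|\langle e,h_K\rangle\|_{L^2}$ and $V=\|\langle e,v_K\rangle\|_{L^2}$. Hence $XV\ge\frac12$.

The Donsker–Varadhan inequality, applied to $\frac14\langle e,v\rangle^2$, yields $\mathrm{KL}(\rho_K\|\rho_0)\ge\frac14V^2-\frac12\log2$. We conclude that

$$\mathbb EB_K\ge\tfrac\lambda2X^2+\tfrac14V^2-1\ge\sqrt{\lambda/8}-1\ge\tfrac13\sqrt\lambda-1 .\qquad∎$$

For example, take $\lambda=m\ge36$, $d=\lceil6\sqrt m\rceil$ and $N\ge2048\,r^2m$. Every friction law has $\mathbb EB_K\ge m$, the level at which Corollary 2 becomes vacuous. On the same objective, Theorem 3 gives $B_K/m\to F_\lambda/m=O(m^{-1/2}\log m)$.

## 8. Conclusion

We proved that tracking the density of deterministic Hamiltonian training can give the optimal PAC-Bayesian bound, for arbitrary smooth objectives. The certificate is valid whether or not the dynamics have equilibrated, as mixing only decides how tight it is. Component-wise friction cannot achieve this in general, while a fixed rotation of the velocity quantiles can.

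Three limitations remain. Theorem 3 gives no rate, and the rate of Theorem 6 needs a polynomially large frequency, with exponents that we have not optimised. For non-convex objectives the Poincaré constant can be exponentially large. Finally, we have not analysed finite-precision implementations. Whether a polynomial rate holds with $\omega\varepsilon$ constant is an open question.

## References

D.V. Anosov. Averaging in systems of ordinary differential equations with rapidly oscillating solutions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 24, 1960.

S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43, 1990.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

A.L. Caterini, A. Doucet, and D. Sejdinovic. Hamiltonian variational auto-encoder. *NeurIPS*, 2018.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

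E. Clerico, G. Deligiannidis, B. Guedj, and A. Doucet. A PAC-Bayesian bound for deterministic classifiers. *arXiv:2209.02525*, 2022.

E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.

A.S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*, 79, 2017.

G.K. Dziugaite and D.M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

G.K. Dziugaite and D.M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

W. Guo, M. Tao, and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. *arXiv preprint*, 2025.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

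E. Hopf. Statistik der geodätischen Linien in Mannigfaltigkeiten negativer Krümmung. *Ber. Verh. Sächs. Akad. Wiss. Leipzig*, 91, 1939.

C. Jarzynski. Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78, 1997.

T. Kasuga. On the adiabatic theorem for the Hamiltonian system of differential equations in the classical mechanics. *Proc. Japan Acad.*, 37, 1961.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. *NeurIPS*, 2020.

F. Legoll, M. Luskin, and R. Moeckel. Non-ergodicity of the Nosé–Hoover thermostatted harmonic oscillator. *Arch. Ration. Mech. Anal.*, 184, 2007.

A. Maurer, E. Mirzaei, and M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. *arXiv preprint*, 2025.

D.A. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

I. Murray and L.T. Elliott. Driving Markov chain Monte Carlo with a dependent random stream. *arXiv:1204.3187*, 2012.

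R.M. Neal. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

R.M. Neal. Hamiltonian importance sampling. Talk at the Banff International Research Station, 2005.

R.M. Neal. How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. *arXiv:1205.0070*, 2012.

I. Percival and F. Vivaldi. A linear code for the sawtooth and cat maps. *Physica D*, 27, 1987.

O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.

S. Ujváry, G. Flamich, V. Fortuin, and J.M. Hernández-Lobato. Estimating optimal PAC-Bayes bounds with Hamiltonian Monte Carlo. *arXiv preprint*, 2023.

H. Wu, J. Köhler, and F. Noé. Stochastic normalizing flows. *NeurIPS*, 2020.

Z. Xu, N. Chen, and T. Campbell. MixFlows: principled variational inference via mixed flows. *ICML*, 2023.

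## Appendix A. A short step is determined by its endpoints

We prove (8). For leapfrog steps it follows directly from (13) and $\beta\varepsilon^2\le1$.

For the flow of a potential $U$, a path $X:[0,\varepsilon]\to\mathbb R^N$ from $x$ to $y$ solves $\ddot X=-\nabla U(X)$ if and only if

$$X=\mathcal I(x,y)+\mathcal G\,\nabla U(X).$$

Here $\mathcal I$ is linear interpolation, and $\mathcal G$ is the Green operator of $-d^2/du^2$ with zero boundary values. In the supremum norm, $\|\mathcal I\|=1$ and $\|\mathcal G\|=\varepsilon^2/8$. The right side is thus a $\frac18$-contraction in $X$, and there is a unique solution.

By the implicit function theorem, its derivative in $(x,y)$ is $(I-\mathcal G\nabla^2U(X))^{-1}\mathcal I$. This has norm at most $\frac87$, and it is Lipschitz because $\nabla^2U$ is. Taylor's formula gives

$$a=\frac{y-x}\varepsilon+\int_0^\varepsilon\Big(1-\frac u\varepsilon\Big)\nabla U(X_u)\,du,\qquad b=\frac{y-x}\varepsilon-\int_0^\varepsilon\frac u\varepsilon\nabla U(X_u)\,du .$$

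Each integral has a Lipschitz derivative, of norm at most $\frac\varepsilon2\cdot\beta\cdot\frac87\le\frac4{7\varepsilon}$. This proves (8).

## Appendix B. Forward and backward Langevin chains

We prove (14). Guo et al. (2025) give related estimates for stochastic annealing, and the discretisation argument follows Dalalyan (2017).

Let $P_k(x,y)$ be the transition density of $dX_u=-\nabla U_{t_k}(X_u)\,du+\sqrt2\,d\mathsf B_u$ over a time $\varepsilon^2/2$, where $\mathsf B$ is a Brownian motion. Set

$$p_\circ(\mathbf h)=\pi_0(h_0)\prod_{k=1}^KP_k(h_{k-1},h_k),\qquad\bar p_\circ(\mathbf h)=\pi_\lambda(h_K)\prod_{k=1}^KP_k(h_k,h_{k-1}).$$

*Discretisation.* Let $X$ be the diffusion underlying either density. Integration by parts gives $\int\langle h,\nabla U_t\rangle\,d\pi_t=N$, so $\|X_0\|_{L^2}\le\sqrt N+\beta$. By Itô's formula,

$$\frac d{du}\|X_u\|_{L^2}^2\le2\big(N+\beta\|X_u\|_{L^2}-\|X_u\|_{L^2}^2\big),$$

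and the same bound therefore holds at all times. Within one step, the increments of $X$ have $L^2$ norm at most

$$\tfrac{\varepsilon^2}2(\sqrt N+2\beta)+\varepsilon\sqrt N\le\tfrac52\,\varepsilon\sqrt N .$$

The chains $p$ and $\bar p$ are obtained by freezing the drift during each step. By Girsanov's theorem, the relative entropy is at most one quarter of the integrated mean square difference of the drifts. Thus both $\mathrm{KL}(p_\circ\|p)$ and $\mathrm{KL}(\bar p_\circ\|\bar p)$ are at most

$$\frac14\cdot\frac{K\varepsilon^2}2\cdot\beta^2\cdot\frac{25}4\varepsilon^2N\le\beta^2\varepsilon^4NK .$$

Pinsker's inequality gives $\mathrm{TV}(p,p_\circ)+\mathrm{TV}(\bar p,\bar p_\circ)\le2\beta\varepsilon^2\sqrt{NK}$.

*Annealing.* Let $\psi_k=\sqrt{\pi_{t_k}}$, a unit vector of $L^2(\mathbb R^N)$. By reversibility, the kernel

$$A_k(x,y)=\sqrt{P_k(x,y)P_k(y,x)}=\psi_k(x)P_k(x,y)/\psi_k(y)$$

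defines a self-adjoint operator that fixes $\psi_k$. By the Poincaré inequality, its norm on $\psi_k^\perp$ is at most $1-g$, where $g=1-e^{-\varepsilon^2/(2\kappa)}\ge\varepsilon^2/(4\kappa)$. The same inequality gives

$$\|\partial_t\sqrt{\pi_t}\|^2=\tfrac14\mathrm{Var}_{\pi_t}(C)\le\frac{\kappa\beta^2}{4\lambda^2},\qquad\text{so}\qquad\|\psi_k-\psi_{k-1}\|\le\vartheta:=\frac{\beta\sqrt\kappa}{2K}.$$

Write $A_k\cdots A_1\psi_0=c_k\psi_k+r_k$, with $r_k\perp\psi_k$ and $|c_k|\le1$. Then $\|r_k\|\le(1-g)(\|r_{k-1}\|+\vartheta)$, and hence $\|r_k\|\le\vartheta(1/g-1)$. It follows that

$$c_k=c_{k-1}\langle\psi_{k-1},\psi_k\rangle+\langle r_{k-1},\psi_k-\psi_{k-1}\rangle\ge c_{k-1}-\frac{\vartheta^2}g .$$

As $c_0=1$, we obtain

$$\int\sqrt{p_\circ\bar p_\circ}=c_K\ge1-\frac{\kappa^2\beta^2}{K\varepsilon^2}.$$

Therefore $\mathrm{TV}(p_\circ,\bar p_\circ)\le\sqrt{2(1-c_K)}\le2\kappa\beta/(\varepsilon\sqrt K)$, and (14) follows from the triangle inequality.
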